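# The Price of a Skipped Label in Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

An active forecaster saves labels by skipping the rounds on which its experts nearly agree. We ask how much more it can lose, on the same sequence, than it would have lost by requesting every label. For standard forecasters a missing label can be expensive. If the prediction depends on the past only through the time and the differences between the experts' losses, then optimal regret forces a price of $\Omega(\ln N)$ per skipped label, and a logarithmic mistake bound forces a price of $\Omega(T)$. We then show that this cost is avoidable. We construct a deterministic forecaster that attains Vovk's optimal loss bound and regret $\sqrt{(T+1)(\ln N)/2}$, and for which skipping any set of labels costs at most half the experts' total disagreement on those rounds. Its cumulative loss also has bounded differences under arbitrary changes of one round. The constants in both stability guarantees are optimal.

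## 1 Introduction

In learning with expert advice [14, 15, 5, 6], a forecaster combines the predictions of $N$ experts over $T$ rounds and tries to do nearly as well as the best of them. Zhao, Hoi and Zhuang [17] proposed to skip the label whenever the experts agree up to a tolerance $\delta$. Their regret analysis passes through the inequality

$$\widehat L_T-L_T\le \delta\,(T-Q), \tag{1}$$

where $Q$ is the number of requested labels, $\widehat L_T$ is the loss of the active forecaster, and $L_T$ is the loss of its full-information version. This promises more than a regret bound. It says that on every sequence, the saved labels were worth little.

The argument for (1) in [17] accounts only for the skipped rounds. A missing label also changes all later weights, and we show that (1) fails for both algorithms of [17], although their regret bound remains correct. This raises the question of whether *any* forecaster with optimal guarantees satisfies (1).

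Work on label efficient prediction [7], selective sampling [4] and corrupted feedback [1] bounds regret against the experts, rather than the difference between two runs of a forecaster. The closest positive result we know concerns advice that is entirely known in advance. The minimax forecaster then loses exactly as much as the best expert plus a constant [9, 5], so one label changes its loss by at most one. We know of no such result for advice that arrives online.

We answer the question affirmatively with the *High-Water Forecaster*. It matches the optimal worst-case bounds and satisfies (1) with $\delta/2$ in place of $\delta$. Besides the weights, it stores one number that behaves like their largest past total. We also prove a tight lower bound for forecasters that remember only the time and the differences between the experts' losses.

Our potential is that of an Azéma–Yor process [2, 3], a function of a martingale and its running maximum that is again a martingale when the maximum moves continuously. Jumps turn this identity into an inequality, which is the form used in game-theoretic probability [11]. Comparing two runs requires control in both directions. Our main technical step is a substitute for the running maximum that keeps the identity exact in discrete time and is monotone in the data. Linear weight updates appear in [8], and shrinking a prediction toward a baseline appears in [12, 13].

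Section 2 fixes the setting. Section 3 presents the new forecaster and its analysis. Section 4 evaluates the standard forecasters, and Section 5 concludes.

## 2 Problem Setting and Background

At round $t$ the forecaster receives advice $f_t\in[0,1]^N$, where $N\ge2$, and predicts $p_t\in[0,1]$. For the label $y_t\in\{0,1\}$, put $\sigma_t=2y_t-1$. The loss is

$$\ell(p_t,y_t)=|p_t-y_t|=y_t-\sigma_tp_t .$$

Let $L_T$ and $L_{i,T}$ be the cumulative losses of the forecaster and of expert $i$. Write $L_T^*=\min_iL_{i,T}$ and $R_T=L_T-L_T^*$. The *disagreement* and the *midpoint* of the advice are

$$d_t=\max_if_{i,t}-\min_if_{i,t},\qquad m_t=\tfrac12\big(\max_if_{i,t}+\min_if_{i,t}\big).$$

An active forecaster suffers every loss but does not see the labels in a set $S$ of rounds. We mark its quantities with hats, and put $Q=T-|S|$ and $D=\sum_{t\in S}d_t$. The *threshold rule* of [17] takes $S=\{t:d_t\le\delta\}$, where $0<\delta\le1$. The *price* of a forecaster and its active version is the least $C\ge0$ such that, under this rule,

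$$\widehat L_T-L_T\le C\,\delta\,(T-Q)\quad\text{for every sequence }(f_t,y_t)_{t\le T}.$$

Thus (1) asserts a price of at most one.

Fix $\eta>0$ and take weights $w_i\propto e^{-\eta L_{i,t-1}}$ that sum to one. The Exponentially Weighted Average Forecaster (EWAF) and the Greedy Forecaster (GF) predict, respectively,

$$\sum_iw_if_{i,t}\qquad\text{and}\qquad\frac12+\frac1{2\eta}\ln\frac{\sum_iw_ie^{-\eta(1-f_{i,t})}}{\sum_iw_ie^{-\eta f_{i,t}}}.$$

Both values lie within the range of the advice. The active versions AEWAF and AGF [17] compute the weights from the requested labels only. AEWAF uses the threshold rule. AGF skips when every expert is within $\delta$ of its prediction.

Throughout, let

$$\lambda=\ln\frac2{1+e^{-\eta}}=\frac\eta2-\ln\cosh\frac\eta2,\qquad c=\frac\eta{2\lambda}.$$

Then $\eta/2-\eta^2/8\le\lambda\le\eta/2$. Hence $c\ge1$, and $c\le1+\eta/2$ when $\eta\le2$. The following known bounds are our benchmarks.

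**Theorem 1** ([15, 5, 6]). *EWAF and GF satisfy $R_T\le(\ln N)/\eta+\eta T/8$. EWAF also satisfies $L_T\le(\eta L_T^*+\ln N)/(1-e^{-\eta})$. Vovk's Aggregating Algorithm satisfies*

$$L_T\le c\,L_T^*+\frac{\ln N}{2\lambda}. \tag{2}$$

The tuned regret $\sqrt{T(\ln N)/2}$ is asymptotically optimal [5]. Neither coefficient in (2) can be lowered, for all $N$ and $T$, without raising the other [16].

Applying the first bound to the requested rounds, and charging $\delta$ for each skipped round, recovers the regret bound of [17] without using (1).

## 3 Skipping Labels at the Optimal Price

*The potential.* We regard the total weight $W$ of the experts as wealth, and keep a high-water mark $M\ge W$. For $W,M>0$ define

$$h(W,M)=\ln M+\frac WM-1 .$$

This function is affine and increasing in $W$, and $h(\rho W,\rho M)=h(W,M)+\ln\rho$. As a function of $M$, it has minimum $\ln W$ at $M=W$ and increases strictly to infinity on $[W,\infty)$.

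Suppose the observed label moves the wealth to $A>0$, the other label would have moved it to $B>0$, and $A+B\le2M$. We define the new mark $\mu(A,B,M)$ as follows. If $B\le M$, it is $\max(A,M)$. If $B>M$, then $A<M$, and it is the unique $\xi\ge M$ with

$$h(A,\xi)=h(A,M)+h(B,M)-\ln B. \tag{3}$$

So the mark also rises when the label that did *not* occur would have set a record.

**Lemma 2.** *Let $A,B>0$ and $W=(A+B)/2\le M$.*

1. *$\mu(A,B,M)\ge\max(A,M)$, and $\mu(\rho A,\rho B,\rho M)=\rho\,\mu(A,B,M)$ for $\rho>0$.*
2. *$h(A,\mu(A,B,M))+h(B,\mu(B,A,M))=2h(W,M)$.*
3. *$|h(A,\mu(A,B,M))-h(W,M)|\le\ln(\max(A,B)/W)$.*
4. *If $(A,B,M)\le(A',B',M')$ coordinatewise and $A'+B'\le2M'$, then $\mu(A,B,M)\le\mu(A',B',M')$.*

*Proof.* Part 1 follows from the definition and the scaling of $h$.

For part 2, if $A,B\le M$, both marks equal $M$ and we use that $h$ is affine in $W$. If $B>M$, the second term is $h(B,B)=\ln B$, and the claim follows from (3). The case $A>M$ is symmetric.

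For part 3, by part 2 we may assume $A\ge B$. Then $B\le M$, so $\mu=\max(A,M)$ lies between $M$ and $(A/W)M$. Therefore

$$h(W,M)\le h(W,\mu)\le h(A,\mu)\le h\big(A,(A/W)M\big)=h(W,M)+\ln(A/W).$$

For part 4, raise first $M$, then $A$, then $B$. This path stays in the domain, so it suffices to treat each variable separately.

- *The variable $M$.* While $M<B$, the right side of (3) equals $2h(W,M)-\ln B$. It is nondecreasing in $M\ge W$ and tends to $h(A,B)$ as $M\uparrow B$. So $\mu$ is nondecreasing and at most $B$ on this range. For $M\ge B$, $\mu=\max(A,M)$ is nondecreasing and at least $B$.
- *The variable $A$.* The case $B\le M$ is clear. Otherwise (3) reads $\ln(\xi/M)-A(1/M-1/\xi)=h(B,M)-\ln B$. For $\xi\ge M$ the left side is increasing in $\xi$ and nonincreasing in $A$. So the root is nondecreasing in $A$.
- *The variable $B$.* For $B\le M$ the mark is constant, and it equals $M$ if values $B>M$ are admissible. For $B>M$, the term $h(B,M)-\ln B=B/M-1-\ln(B/M)$ increases with $B$, and so does the root $\xi\ge M$. □

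*The High-Water Forecaster (HWF).* Let $\theta_t=e^{\lambda d_t}-1\in[0,1)$. If the label is $y$, the weight of expert $i$ is multiplied by

$$a_{i,t}(y)=1+\theta_t\,(2y-1)\,\frac{f_{i,t}-m_t}{d_t/2},$$

with $a_{i,t}(y)=1$ when $d_t=0$. Since $a_{i,t}(0)+a_{i,t}(1)=2$, the two possible new wealths average to the old one, as Lemma 2 requires. Like GF, the forecaster predicts by comparing the potentials that the two labels would produce.

---

**Algorithm 1** High-Water Forecaster

**Input**: $\eta>0$ and any rule for skipping labels.
**Initialize** $v_i=1/N$ for all $i$, and $M=1$.
**for** $t=1,\dots,T$ **do**

1. Receive $f_t$. If the label is to be skipped, predict $m_t$ and go to the next round.
2. For $y\in\{0,1\}$, compute $W^y=\sum_iv_i\,a_{i,t}(y)$, and then $M^y=\mu(W^y,W^{1-y},M)$.
3. Predict $p_t=m_t+\big(h(W^1,M^1)-h(W^0,M^0)\big)/(4\lambda)$.
4. Request $y_t$. Set $v_i\leftarrow v_i\,a_{i,t}(y_t)$ for all $i$, and $M\leftarrow M^{y_t}$.

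**end for**

---

A round takes $O(N)$ operations and at most one solution of the scalar equation (3). The full-information version is the one that never skips.

Let $v_{i,t}$ and $M_t$ be the values after round $t$, and put $W_t=\sum_iv_{i,t}$ and $h_t=h(W_t,M_t)$. Then $M_t\ge\max(1,W_t)$ and $h_0=0$. As $\mu(W,W,M)=M$, a skipped round is the same as a round in which all multipliers equal one. Lemma 2(2) gives $h_t-h_{t-1}=2\lambda\sigma_t(p_t-m_t)$. Summing, we obtain for every run, active or not, the identity

$$L_T=\sum_{t=1}^T\ell(m_t,y_t)-\frac{h_T}{2\lambda}. \tag{4}$$

To compare two runs, it is therefore enough to compare their final potentials.

**Lemma 3.** *Consider two runs, the second marked by primes. Suppose that numbers $\rho_t\ge1$ satisfy, for all $i$ and $t$,*

$$a_{i,t}(y_t)\le\rho_t\,a'_{i,t}(y'_t),\qquad a_{i,t}(1-y_t)\le\rho_t\,a'_{i,t}(1-y'_t).$$

*Then $h_T\le h'_T+\sum_t\ln\rho_t$.*

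*Proof.* Let $P_t=\rho_1\cdots\rho_t$. Clearly $v_{i,t}\le P_tv'_{i,t}$. At round $t$, the realized and the unrealized wealth of the first run are thus at most $P_t$ times those of the second. If $M_{t-1}\le P_{t-1}M'_{t-1}$, then also $M_{t-1}\le P_tM'_{t-1}$, and parts 4 and 1 of Lemma 2 give $M_t\le P_tM'_t$. By induction this holds at $t=T$, so

$$h(W_T,M_T)\le h(W_T,P_TM'_T)\le h(P_TW'_T,P_TM'_T)=h'_T+\ln P_T.\qquad\square$$

We can now state the main result.

**Theorem 4.** *For every $\eta>0$ and every sequence, HWF predicts within the range of the advice and has the following properties.*

*(a) With full information it satisfies Vovk's bound (2). If $\eta\le2$, it also satisfies*

$$R_T\le\frac{\ln N}\eta+\frac{\eta(T+1)}8 .$$

*(b) For every set $S$ of skipped rounds,*

$$-\Big(c-\frac12\Big)\sum_{t\in S}d_t\;\le\;\widehat L_T-L_T\;\le\;\frac12\sum_{t\in S}d_t .$$

*(c) Replacing the advice and the label of any one round changes $L_T$ by at most $c$.*

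*Proof.* We have $e^\lambda+e^{\lambda-\eta}=2$, so the concavity of $x\mapsto x^{d_t}$ gives $e^{\lambda d_t}+e^{(\lambda-\eta)d_t}\le2$. Hence, for both values of $y$,

$$e^{(\lambda-\eta)d_t}\le1-\theta_t\le a_{i,t}(y)\le1+\theta_t=e^{\lambda d_t}. \tag{5}$$

By Lemma 2(3), $|h_t-h_{t-1}|\le\lambda d_t$. This means $|p_t-m_t|\le d_t/2$, so the prediction is within the range of the advice.

(a) Let $\ell^{\min}_t$ be the least loss of an expert at round $t$, so that $\ell(m_t,y_t)=\ell^{\min}_t+d_t/2$. Fix an expert $i$ and let $r_t=\ell(f_{i,t},y_t)-\ell_t^{\min}\in[0,d_t]$. By the weighted AM–GM inequality and (5),

$$a_{i,t}(y_t)=\Big(1-\frac{r_t}{d_t}\Big)(1+\theta_t)+\frac{r_t}{d_t}(1-\theta_t)\ge e^{\lambda d_t-\eta r_t}.$$

The final bound also holds when $d_t=0$. Consequently

$$h_T\ge\ln W_T\ge-\ln N+\sum_t(\lambda d_t-\eta r_t). \tag{6}$$

Substituting in (4) gives $L_T\le\sum_t(\ell_t^{\min}+c\,r_t)+(\ln N)/(2\lambda)$. This implies (2), because $c\ge1$.

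For the regret bound, put $X=\sum_t(d_t/2-r_t)$. Then (4) and (6) give

$$L_T-L_{i,T}=X-\frac{c\,h_T}\eta,\qquad\ln W_T\ge\eta X-\frac{\eta^2T}8-\ln N .$$

It remains to show that $c\,h_T\ge\ln W_T-\eta^2/8$. If $W_T\ge1$, then $c\,h_T\ge c\ln W_T\ge\ln W_T$. If $W_T<1$, then $h_T\ge h(W_T,1)=W_T-1$, and minimizing over $W_T$ yields

$$c(W_T-1)-\ln W_T\ge1-c+\ln c\ge-\frac{(c-1)^2}2\ge-\frac{\eta^2}8 .$$

(b) The two runs have the same multipliers outside $S$. On $S$, the active run has multipliers one and the full run obeys (5). Applying Lemma 3 in both directions,

$$-(\eta-\lambda)D\le h_T-\widehat h_T\le\lambda D .$$

By (4), $\widehat L_T-L_T=(h_T-\widehat h_T)/(2\lambda)$, which proves the claim.

(c) Let the round have parameters $\ell^{\min},d$ before the replacement and $\ell'^{\min},d'$ after it. By (5) and Lemma 3, $h_T-h'_T\le\lambda d+(\eta-\lambda)d'$. Then (4) gives

$$L'_T-L_T\le\ell'^{\min}-\ell^{\min}+c\,d'\le c,$$

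since $\ell'^{\min}+d'\le1$. Exchanging the two sequences completes the proof. □

*Remark.* For $T+1\ge2\ln N$, the choice $\eta=\sqrt{8\ln N/(T+1)}$ gives regret at most $\sqrt{(T+1)(\ln N)/2}$ and $c=1+O(\sqrt{\ln N/T})$. The upper bound in (b) does not depend on $\eta$, $N$ or $T$. It holds for every $S$, so it covers adaptive and randomized skipping rules as well.

**Corollary 5.** *HWF has price at most $1/2$. The constants $1/2$ and $c$ are optimal in the following sense.*

1. *If a full-information forecaster has worst-case regret $R$, then with any active version its price is at least $1/2-R/(\delta T)$.*
2. *Suppose that for all $N$ and $T$, a forecaster loses at most $(\ln N)/(2\lambda)$ whenever $L_T^*=0$, and flipping one label changes its loss by at most $c'$. Then $c'\ge c$.*

*Proof.* The price bound follows from Theorem 4(b) and $D\le\delta(T-Q)$.

For part 1, let one expert always predict $\delta$ and the others $0$, so that every label is skipped. Consider the all-zero and the all-one label sequences. The two active losses sum to $T$, while the two full-information losses sum to at most $(1-\delta)T+2R$. On one of the sequences, $\widehat L_T-L_T\ge\delta T/2-R$.

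For part 2, take binary advice. Flipping the labels on which the best expert errs shows that $L_T\le c'L_T^*+(\ln N)/(2\lambda)$. Now let all advice and labels be independent fair bits, so that $\mathbb EL_T=T/2$. Put $q=1/(1+e^\eta)$. By Cramér's theorem, each expert independently loses at most $qT$ with probability $e^{-(\lambda-\eta q)T+o(T)}$. For $\varepsilon>0$ and $N=\lceil e^{(\lambda-\eta q+\varepsilon)T}\rceil$, we get $\mathbb EL^*_T\le qT+o(T)$. Hence $1/2\le c'q+1/2-cq+\varepsilon/(2\lambda)$. Let $\varepsilon\to0$. □

*Other loss functions.* At the cost of one additive unit in total, the idea extends to arbitrary loss vectors $\ell_t\in[0,1]^N$. The forecaster now chooses a distribution $\pi_t$ over the experts and suffers $\langle\pi_t,\ell_t\rangle$. Here $d_t$ denotes the range of $\ell_t$.

Let $\bar\ell_t$ be the mean of the coordinates of $\ell_t$, and let $u_{i,t}=\bar\ell_t-\ell_{i,t}$. Starting from $v_{i,0}=1/N$ and $\alpha_0=1$, define

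$$v_{i,t}=v_{i,t-1}(1+\eta u_{i,t}),\qquad W_t=\sum_iv_{i,t},\qquad M_t=\max_{0\le s\le t}W_s,$$

$$q_t=M_t/M_{t-1},\qquad\alpha_t=(2-q_t)\alpha_{t-1}+\ln q_t .$$

The distribution $\pi_t$ gives mass $\alpha_{t-1}v_{i,t-1}/M_{t-1}$ to expert $i$ and spreads the remaining mass uniformly. On a skipped round, the forecaster plays the uniform distribution and makes no update.

**Theorem 6.** *For $\eta\le1/2$, this forecaster satisfies $R_T\le(\ln N)/\eta+\eta T$ with full information, and $\widehat L_T-L_T\le D+1$ for every $S$.*

*Proof.* We have $1\le q_t\le1+\eta$. When $q_t>1$, $\alpha_t$ is a convex combination of $\alpha_{t-1}$ and $(\ln q_t)/(q_t-1)\in[1-\eta/2,1]$. Hence $\alpha_t\in[1-\eta/2,1]$ for all $t$, and $\pi_t$ is a distribution.

Let $G_t=\sum_{s\le t}(\bar\ell_s-\langle\pi_s,\ell_s\rangle)$. Then $\eta(G_t-G_{t-1})=\alpha_{t-1}(W_t-W_{t-1})/M_{t-1}$. We claim that

$$\eta G_t=\ln M_t+1-\alpha_t(2-W_t/M_t).$$

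This holds at $t=0$. If it holds at $t-1$, then $\eta G_t=\ln M_{t-1}+1-\alpha_{t-1}(2-W_t/M_{t-1})$. This is the claim when $q_t=1$. When $q_t>1$ we have $W_t=M_t$, and the claim follows from the definition of $\alpha_t$.

Thus $\eta G_T-h(W_T,M_T)=(1-\alpha_T)(2-W_T/M_T)\in[0,\eta]$. In particular $\eta G_T\ge\ln W_T$, and the regret bound follows from $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$.

Finally, $W_t\le e^{\eta D}\widehat W_t$ for all $t$, so $h(W_T,M_T)\le h(\widehat W_T,\widehat M_T)+\eta D$. Therefore $\widehat L_T-L_T=G_T-\widehat G_T\le D+1$. □

## 4 Comparison with Standard Forecasters

We return to the absolute loss and determine what a skipped label costs the standard forecasters.

### 4.1 Compared Algorithms

Let $x_t=\sum_{s\le t}\sigma_sf_s$. This vector determines all differences $L_{i,t}-L_{j,t}$. Adapting the terminology of [12], we call a forecaster a *difference forecaster* if

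$$p_t=F_t(x_{t-1},f_t)$$

for arbitrary functions $F_t$ with values in the range of the advice. Its active version uses $\widehat x_{t-1}$, the sum over the requested rounds. The class contains EWAF and GF with any preset schedule of learning rates. It also contains the mean predictions of perturbed and regularized leaders with preset schedules.

In this section $\delta<1/4$. Our lower bounds use only rounds with $d_t\le\delta$ or $d_t\ge1/2$. On such rounds the skipping rule of AGF agrees with the threshold rule, so the bounds apply to AGF too. We repeatedly use

$$\widehat L_T-L_T=\sum_t\sigma_t(p_t-\widehat p_t). \tag{7}$$

### 4.2 Evaluation of AEWAF and AGF

Inequality (1) fails already for two experts and one skipped label.

**Theorem 7.** *The price of AEWAF is at most $1+\eta^2T/8$. For fixed $N\ge2$ and $\eta=\sqrt{8\ln N/T}$, there are sequences on which AEWAF and AGF skip exactly one label and, as $T\to\infty$,*

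$$\widehat L_T-L_T\ge\Big(1+\frac{2\ln N}{3\sqrt3}-o(1)\Big)\delta .$$

*Proof.* For the upper bound, let $\Phi(L)=-\eta^{-1}\ln(N^{-1}\sum_ie^{-\eta L_i})$. The loss of EWAF equals $\Phi(L_{\cdot,T})$ plus the sum over all rounds of

$$\gamma(w,\ell)=\langle w,\ell\rangle+\frac1\eta\ln\langle w,e^{-\eta\ell}\rangle=\frac1\eta\int_0^\eta(\eta-s)\operatorname{Var}_{w^s}(\ell)\,ds\ \ge0 .$$

Here $\ell$ is the round's vector of expert losses and $w^s\propto we^{-s\ell}$. The same decomposition holds for AEWAF on the requested rounds.

The full weights are proportional to $\widehat we^{-\eta H}$, where the vector $H$ of losses skipped so far has range at most $D$. Under tilting by $e^{-rH}$, the derivative of $\operatorname{Var}(\ell)$ in $r$ is $-\operatorname{Cov}(H,(\ell-\mathbb E\ell)^2)$, which is at most $D/4$ in absolute value. So on each requested round, the two values of $\gamma$ differ by at most $\eta^2D/8$. Moreover, $\Phi(L_{\cdot,T})\ge\Phi(\widehat L_{\cdot,T})+\sum_{t\in S}\ell_t^{\min}$, and AEWAF loses at most $\ell^{\min}_t+d_t$ on a skipped round. Altogether, $\widehat L_T-L_T\le(1+\eta^2T/8)D$.

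For the lower bound, consider binary advice, and let $z$ be the log-odds of the total weight of the experts that predict $1$. Both forecasters predict a value $\varphi(z)$. For EWAF, $\varphi$ is the logistic function $\varphi_0$. For GF, it is the average of $\varphi_0$ over $[z-\eta,z+\eta]$. In both cases $\varphi\to\varphi_0$ as $\eta\to0$, uniformly with two derivatives. At $z^*=\ln(2+\sqrt3)$ we have $\varphi_0''(z^*)=-1/(6\sqrt3)$.

Fix $Z>\max(z^*,\ln N)$, use the advice $f=(1,0,\dots,0)$, and let $z$ refer to the active run. The sequence has five phases:

1. Give labels $0$ until $z\le-Z$.
2. Give one round with advice $\delta f$ and label $1$. This round is skipped.
3. Give labels $1$ until $z\ge z^*$.
4. Give pairs of labels $1,0$.
5. Give labels $1$ until $z\ge Z$.

Choose the number of pairs to fill the horizon, with one extra final round if parity requires it. There are $T/2-O(1/\eta)$ pairs.

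The two runs predict identically through phase 2. Afterwards the full run has log-odds $z+\eta\delta$, so a round contributes $\sigma_t\Delta(z)$ to (7), where $\Delta(z)=\varphi(z+\eta\delta)-\varphi(z)$. Phases 3 and 5 form a Riemann sum and contribute $\delta(\varphi_0(Z)-\varphi_0(-Z)+o(1))$. Each pair contributes

$$\Delta(z)-\Delta(z+\eta)=\eta^2\delta\Big(\frac1{6\sqrt3}+o(1)\Big).$$

Use $\eta^2T=8\ln N$ and let $Z\to\infty$ slowly. □

### 4.3 Evaluation of All Difference Forecasters

No choice of the functions $F_t$ removes this effect. The proof below uses alternating labels, as in [12], to show that a small price forces small second differences. A discrete form of Landau's inequality then bounds the first differences, so the forecaster must learn slowly.

**Theorem 8.** *Let $T\ge64$ and $T^{-1/2}\le\delta<1/4$. If a difference forecaster has price $C$, then on some sequence with $L_T^*=0$,*

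$$L_T\ge\frac1{320}\min\Big\{T,\ \lfloor\log_2N\rfloor\sqrt{\frac T{1+C}}\Big\}.$$

*Proof.* Put $K=\lfloor T/2\rfloor$, $t_0=T-K$, $k=\lceil1/\delta\rceil$ and $\kappa=(3C+2)/K$. Let $\bar F$ be the average of $F_t$ over $t_0<t\le T$. Below, $f$ always denotes a nonconstant binary vector.

Call $x$ *available* if it is a sum of at most $K/2+2$ vectors of the form $\pm f$. An available state can be reached at exactly time $t_0-k$ with no skipped round. Indeed, $t_0-k-(K/2+2)\ge T/4-\sqrt T-3\ge2$. Any padding of length at least two can be built from the blocks $(f,1),(f,0)$ and $(f,1),(f/2,0),(f/2,0)$, which leave the state unchanged.

*Step 1: second differences.* Fix $x$ and $f$, and write $\phi(j)=\bar F(x+jf,f)$ and $g(j)=\phi(j+1)-\phi(j)$. Suppose that $x+jf$ and $x+(j+1)f$ are available, and let $s\in\{-1,1\}$.

We build two sequences. The first reaches $x+jf$ at time $t_0-k$, and the second reaches $x+(j+1)f$. Both continue with $k$ rounds of advice $f/k$ and sign $\sigma_t=s$. These rounds are skipped, and they shift the full state by $sf$ relative to the active state. The last $K$ rounds have advice $f$ and alternating labels, starting with $1$ in the first sequence and $0$ in the second.

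At each $t>t_0$, one sequence has active state $x+jf$ and label $1$, and the other has active state $x+(j+1)f$ and label $0$. Summed over both sequences, these rounds contribute exactly $K(g(j)-g(j+s))$ to (7). The skipped rounds contribute at least $-1$ in each sequence. By the definition of the price,

$$g(j)-g(j+s)\le\frac{2(C\delta k+1)}K\le\kappa. \tag{8}$$

*Step 2: slow learning.* Take positive integers $n,b$ with $2^b\le N$ and $nb\le K/8$, such that $n=1$ or $9\kappa n^2\le1$. Let $x$ be a sum of at most $(b-1)n$ vectors of the form $\pm f$. Then $x+jf$ is available for every $f$ and $|j|\le4n+2$. By (8), $|g(j+1)-g(j)|\le\kappa$ for $|j|\le4n$.

If $n>1$, then for $|j|\le n$,

$$3n\,|g(j)|\le|\phi(j+3n)-\phi(j)|+\frac{\kappa(3n)^2}2\le\frac32 .$$

Hence $|g(j)|\le1/(2n)$, and

$$\sum_{j=0}^{n-1}(1-\phi(j))+\sum_{j=0}^{n-1}\phi(-j)\ge n-\sum_{j=0}^{n-1}\frac jn\ge\frac n2 .$$

This conclusion is trivially true for $n=1$ as well. The two sums are the losses of $\bar F$, started at $x$, on $n$ rounds of advice $f$ with all labels $1$ or with all labels $0$. One of these choices costs at least $n/4$.

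*Step 3: halving.* Start with $2^b$ surviving experts. In each of $b$ stages, let $f$ be the indicator of half of the survivors, and play $n$ rounds with the label that costs $\bar F$ more. Keep the half that was correct. One expert makes no error, while $\bar F$ loses at least $nb/4$.

Play these $nb$ rounds at times $\tau+1,\dots,\tau+nb$, with $\tau$ uniform on $\{t_0,\dots,T-nb\}$. On all other rounds use advice $0$ and label $0$. The time of each of the $nb$ rounds is uniform on a set that omits fewer than $nb$ of the last $K$ times. So the expected loss of the actual forecaster is at least $nb/4-(nb)^2/K\ge nb/8$, and some $\tau$ attains this.

*Step 4: parameters.* Let

$$n_0=\max\{1,\lfloor1/(3\sqrt\kappa)\rfloor\}\ge\tfrac1{18}\sqrt{T/(1+C)},\qquad K_0=\lfloor K/8\rfloor\ge T/20 .$$

Take $n=\min(n_0,K_0)$ and $b=\min(\lfloor\log_2N\rfloor,\lfloor K_0/n\rfloor)$. Then $nb\ge\min(n_0\lfloor\log_2N\rfloor,K_0/2)$, which gives the claim. □

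*Remark.* Theorem 8 is tight up to a constant for $2\le C\le T$. By Theorems 1 and 7, EWAF with $\eta=\sqrt{8(C-1)/T}$ has price at most $C$ and loses $O(\sqrt{T/C}\,\ln N)$ when $L_T^*=0$. Table 1 lists the consequences.

Table 1: Price of a skipped label, for $\ln N=o(T)$ and $\delta$ as in Theorem 8.

| Full-information guarantee | Best difference forecaster | HWF |
|---|---|---|
| $R_T=O(\sqrt{T\ln N})$, $N$ large | $\Theta(\ln N)$ | at most $1/2$ |
| $L_T=O(L_T^*+\ln N)$ | $\Theta(T)$ | at most $1/2$ |

### 4.4 Evaluation of Other Active Versions

One might hope to keep EWAF or GF and redesign only the active version. This cannot give a constant price either.

**Theorem 9.** *Let $T\ge2$ and $T^{-1/2}\le\eta\le1$. Consider any active forecaster that follows the threshold rule and predicts within the range of the advice. Its price $C$ relative to EWAF or GF satisfies $1+C=\Omega((\eta^2T)^{1/4})$, with an absolute constant.*

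*Proof.* Let $f$ be the indicator of $\lceil N/2\rceil$ experts, whose initial log-odds is $z_1\in[0,\ln2]$. Round 1 has advice $\delta f$. The later rounds have advice $f$ and independent fair labels. Put $z_t=z_1+\eta\sum_{s=2}^t\sigma_s$.

Let $L^\pm$ be the full-information loss on rounds $2,\dots,T$ when $\sigma_1=\pm1$. The active loss on these rounds does not depend on $\sigma_1$, and all three losses have mean $(T-1)/2$. For each realization, choose the $\sigma_1$ that gives the smaller of $L^\pm$. Taking expectations,

$$(1+C)\delta\ge\tfrac12\,\mathbb E|L^+-L^-|=\tfrac12\,\mathbb E\Big|\sum_{t=2}^T\sigma_t\psi(z_{t-1})\Big|,$$

where $\psi(z)=\varphi(z+\eta\delta)-\varphi(z-\eta\delta)=\Theta(\eta\delta e^{-|z|})$.

Let $V=\sum_{t\ge2}\psi(z_{t-1})^2$ and $\nu=\delta^2\eta\sqrt T$. The walk has $\Pr(|z_t-z_1|\le1)=\Omega(1/(\eta\sqrt T))$, so $\mathbb EV=\Omega(\nu)$. From any starting point it visits each lattice site $O(\sqrt T)$ times in expectation, so the expected remaining sum is always $O(\nu)$. The Markov property then gives $\mathbb EV^2=O(\nu^2)$. By Hölder's inequality,

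$$\mathbb E\sqrt V\ge\frac{(\mathbb EV)^{3/2}}{(\mathbb EV^2)^{1/2}}=\Omega(\sqrt\nu).$$

The martingale sum $Y=\sum_{t\ge2}\sigma_t\psi(z_{t-1})$ obeys the same bound. Indeed, $\mathbb EY^2=\mathbb EV$, and Burkholder's inequality [10] states that $\mathbb EY^4=O(\mathbb EV^2)$. Hence $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}=\Omega(\sqrt\nu)$, which proves the claim. □

## 5 Conclusion

We studied how much a skipped label costs a forecaster relative to its own full-information run. For difference forecasters, learning quickly and being insensitive to a label conflict, and we determined the trade-off up to constants. The High-Water Forecaster removes the conflict. It keeps the optimal worst-case bounds and pays at most half the disagreement for each skipped label, which is the best possible constant.

Some limitations remain. HWF matches the worst-case guarantees of the standard forecasters, but it may lose more than they do on a particular sequence, since it retreats toward the midpoint when its wealth is far below the mark. We have not evaluated it empirically. Its learning rate is fixed in advance, and we do not know whether the rate can be tuned from the labels at the same price. We also do not know whether the additive unit in Theorem 6 is necessary.
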